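# DP-GD Outperforms GD Without Early Stopping: Tight Anytime Test Error Bounds for Two-Layer CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Wang, Zhang and Cao (2025) showed that early-stopped differentially private gradient descent (DP-GD) can learn a weak signal with a two-layer Huberized ReLU CNN, while gradient descent (GD) memorizes noise. We prove that neither early stopping nor a tuned noise level is needed. After a polynomial burn-in, their algorithm has test error $\tilde O(1/(n\,\mathrm{SNR}^2))$ at any iteration, however late, and this rate is tight up to logarithmic factors. With a decaying clipping threshold, releasing $T$ iterates has a worst-case privacy cost of order $\log T$, and we again determine the long-run test error up to logarithmic factors. From the same small initialization and with the same step size, GD has test error $1/2-o(1)$ for exponentially many iterations.

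## 1 Introduction

Private training perturbs gradients with noise, which is usually expected to lower accuracy. Shi et al. (2025) exhibited an exception in a signal-noise model with $n$ samples, width $m$ and activation degree $q$. When $\tilde\Omega(n^{1/q})\le \mathrm{SNR}^{-1}\lesssim\min\{\sqrt d/m^2,\sqrt n\}$, they prove that GD has constant test loss, while DP-GD has test error at most $0.01$.

Their theorems leave three gaps.

First, the DP-GD guarantee needs a stopping time and a noise level chosen so that the accumulated noise stays small. If training continues, this noise grows like $\sqrt t$, whereas logistic margins ordinarily grow like $\log t$. One might therefore expect the advantage to disappear.

Second, their privacy cost is linear in the number of iterations. It also rests on a gradient bound that holds only with high probability over the data.

Third, their lower bound on the test *error* of GD needs $n/(\sigma_pd)\lesssim\sigma_0\lesssim 1/(m\|\mu\|\sqrt d)$. This forces $\mathrm{SNR}^{-1}\gtrsim mn$, outside the range of their DP-GD theorem. So their two test error bounds never apply to the same task.

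This leads to the following question:

> *Does DP-GD have lower test error than GD on the same task, and does it remain accurate and private when training is not stopped early?*

We answer both parts positively. Our contributions are as follows.

- We bound the test error of DP-GD at arbitrarily late iterations, under conditions that do not involve the number of iterations (Theorem 2). The bound is tight up to logarithmic factors (Theorem 3).
- We give a clipping schedule whose worst-case privacy cost grows like $\log T$, and show that slower growth is impossible (Theorem 4). At the original stopping time, we also replace the factor $m^3$ in the privacy cost by a logarithm and the error $0.01$ by $O(1/n)$ (Proposition 1).
- We show that GD, with or without clipping, stays near chance for exponentially long (Theorem 1). This separates two algorithms that differ only in the injected noise (Corollary 1).

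**Notations.** $\|\cdot\|$ is the Euclidean or Frobenius norm. Time intervals consist of integers. Constants $c,C,C_1,C_2,\ldots$ are positive and depend only on $q$. The constant $C_0$ in our conditions is sufficiently large compared with all of them.

## 2 Related Work

**Feature learning in CNNs.** We use the signal-noise decomposition of Cao et al. (2022). Kou et al. (2023) bounded the test error from below by translating the Gaussian test noise, an idea we adapt. Huang et al. (2025) showed that label noise helps at low SNR. The observation that injected noise carries signal neurons into the linear part of the activation is due to Shi et al. (2025).

**Differential privacy.** Ding et al. (2025) prove private signal learning over a bounded horizon when $n\,\mathrm{SNR}^q$ is large, where GD also succeeds. Zhang et al. (2026) study long-tailed data. Xu and Chen (2026) bound the test loss of DP-SGD on ReLU CNNs, assuming that the loss on every test point stays above a constant. At a fixed privacy budget their bound grows like $\sqrt T$, while ours grows like $\sqrt{\log T}$. Per-example clipping follows Abadi et al. (2016), and decaying thresholds appear in Du et al. (2021).

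**Bounds uniform in time.** Harel et al. (2025) bound the generalization gap of continuous-time Langevin dynamics at all times, with weight decay or a bounded domain. Their bound worsens polynomially as the noise decreases. Ours concerns the discrete, unregularized algorithm, and its long-run value depends on the noise level only through a logarithm.

## 3 Problem Setting

The data and the network are those of Shi et al. (2025).

**Definition 1.** Fix a nonzero $\mu\in\mathbb R^d$. Draw a uniform label $y\in\{\pm1\}$ and, independently, $\xi\sim N(0,\sigma_p^2(I-\mu\mu^\top/\|\mu\|^2))$. The input $x$ consists of the patches $y\mu$ and $\xi$ in random order. We set $\mathrm{SNR}=\|\mu\|/(\sigma_p\sqrt d)$.

**Two-layer CNNs.** The Huberized ReLU with $q\ge3$ and $\kappa>0$ is given by $\sigma(0)=0$ and $\sigma'(z)=\min\{1,(z_+/\kappa)^{q-1}\}$. The network is
$$f(W,x)=g(W,y\mu)+g(W,\xi),\qquad g(W,u)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\,\sigma(\langle w_{j,r},u\rangle).$$
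The *margin* of $(x,y)$ is $yf(W,x)$. The test error $\mathcal R(W)$ is the probability that a fresh example has negative margin.

**Training algorithm.** Take $n$ independent examples and $\ell(z)=\log(1+e^{-z})$. Starting from independent $N(0,\sigma_0^2)$ entries, iterate
$$W^{(t+1)}=W^{(t)}-\eta\Big(\frac1n\sum_{i=1}^n\mathrm{clip}_{B_t}\big(\nabla_W\ell(y_if(W^{(t)},x_i))\big)+b_t\Big).\tag{3.1}$$
Here $\mathrm{clip}_B(G)=G\min\{1,B/\|G\|\}$, and the $b_t\sim N(0,\sigma_b^2I)$ are independent.

*GD* means $\sigma_b=0$, with any thresholds $B_t\in(0,\infty]$. *DP-GD* means $\sigma_b>0$ and, unless stated otherwise,
$$B_t=\alpha n\sigma_b/\sqrt{t+1},\qquad\alpha\in(0,\infty].\tag{3.2}$$
The case $\alpha=\infty$ is exactly the algorithm of Shi et al.

**Privacy.** An algorithm is $\rho$-zCDP if, for any two datasets differing in one example, its output laws have Rényi divergence $D_\lambda\le\rho\lambda$ for all $\lambda>1$. This implies $(\rho+2\sqrt{\rho\log(1/\delta')},\delta')$-DP for every $\delta'\in(0,1)$ (Bun and Steinke, 2016).

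## 4 Main Results

Fix $\delta\in(0,1)$, and write
$$K=n\,\mathrm{SNR}^2,\qquad A=\eta\|\mu\|^2/m.$$
With active neurons, the signal is learned at rate $A$ and a single noise patch is memorized at rate $A/K$.

### 4.1 Noise Memorization of GD

**Condition 1.** Let $\omega=\sigma_0\sigma_p\sqrt d$, $M=\kappa^{q-1}/\omega^{q-2}$ and $L_0=\log(mn/\delta)$. Assume:

1. $0<\omega\le\kappa\le1$, $M\ge\log(3\kappa/\omega)$ and $A\le K$.
2. $\mathrm{SNR}^{-1}\ge C_0n^{1/q}\sqrt{L_0}$.
3. $m\ge C_0L_0$ and $d\ge C_0(n^2L_0M^2/\omega^2+m)$.

**Theorem 1.** Under Condition 1, with probability at least $1-\delta$, GD satisfies
$$\mathcal R(W^{(t)})\ge\frac12-\frac{\sqrt m}{n}\qquad\text{for all }0\le t\le e^M.$$
Without clipping, its training loss averaged over the first $T\le e^M$ iterations is at most $CKM/(AT)$.

### 4.2 Signal Learning of DP-GD

Define
$$\nu_t=\eta\sigma_b\sigma_p\sqrt{dt/m},\qquad T_1=\Big\lceil\frac{\max\{\kappa^2/\|\mu\|^2,\sigma_0^2\}}{\eta^2\sigma_b^2}\Big\rceil,\qquad\bar\alpha=\min\{1,\alpha\}.$$
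The quantity $\nu_t$ is the scale of the accumulated noise in the network output.

**Condition 2.** For some $L\ge\log\big(mn(1+\kappa+A+A/\nu_1^2)/\delta\big)$, assume:

1. $C_0L\le K\le n$.
2. $m\ge C_0L$ and $d\ge C_0(n^2L+m)$.

The number of iterations and $\sigma_0$ do not appear, and $\kappa,\eta,\sigma_b$ enter only through $L$. Shi et al. impose polynomial restrictions on $\kappa,\eta,\sigma_b,\sigma_0$, and also require $d\gtrsim m^4n^2$ and $\|\mu\|\gtrsim m^2\sigma_p$. Our lower bound on $K$ exceeds theirs by the factor $L$.

**Theorem 2 (main result).** Assume Condition 2, and let $t\ge1$ satisfy $AT_1\le1+\nu_t$. With probability at least $1-\delta$, DP-GD satisfies
$$\max_{t\le s\le2t}\mathcal R(W^{(s)})\le\frac{CL}{K}+\frac{CL^3(1+\nu_t)}{\min\{At,\ \alpha K\nu_t\}}.\tag{4.1}$$
In particular, for each $t\ge T_0:=\nu_1^{-2}\max\{1,AT_1,K\nu_1^2/A\}^2$, with probability at least $1-\delta$,
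$$\max_{t\le s\le2t}\mathcal R(W^{(s)})\le\frac{CL^3}{\bar\alpha\,n\,\mathrm{SNR}^2}.\tag{4.2}$$

A union bound makes (4.2) simultaneous over $[T_0,T]$, at the cost of adding $O(\log\log T)$ to $L$. The next theorem shows that the rate cannot be improved beyond logarithmic factors.

**Theorem 3.** Assume Condition 2 and $K\le n/L^4$. For each sufficiently large $t$, with probability at least $1-\delta$, DP-GD satisfies
$$\max_{t/(2L^3)\le s\le t}\mathcal R(W^{(s)})\ge\min\Big\{c,\ \frac{1}{L^3\bar\alpha\,n\,\mathrm{SNR}^2}\Big\}.$$

**Theorem 4.**

1. Under (3.2) with $\alpha<\infty$, releasing $W^{(0)},\dots,W^{(T)}$ is $2\alpha^2(1+\log T)$-zCDP. No assumption on the data is needed.
2. Assume Condition 2 and $K\le n/L^4$, and allow any deterministic thresholds $B_t$. Suppose that $\mathbb P(\mathcal R(W^{(t)})\le c)\ge1/2$ for each $t\in[T',T]$, where $T'\ge2T_1$ and $c$ is a small constant. If releasing $W^{(0)},\dots,W^{(T)}$ is $\rho$-zCDP, then $\rho\ge\log(T/T')/(32Ln^2)$.

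Thus a total budget $\rho\le1$ for $T\ge2$ iterations gives test error $O(L^3\sqrt{\log T}/(K\sqrt\rho))$ after time $T_0$.

The same tools sharpen the early-stopping theorem.

**Proposition 1.** Assume Condition 2, and use the constant threshold $B_s=\sigma_p\sqrt{6d/m}$. Let $t\ge2T_1$, $1/2\le At\le1$ and $\nu_t\le c/\sqrt L$ for a small constant $c$. The first $t$ steps are $12/(K\nu_t)^2$-zCDP. With probability at least $1-\delta$, no gradient is clipped and $\mathcal R(W^{(t)})\le C/n$.

Theorem 3 of Shi et al. has $\nu_t^2\asymp m^{-3}$, which gives a privacy parameter of order $m^3/K^2$. Taking $\nu_t=c/\sqrt L$ lowers it to order $L/K^2$.

Our two conditions are compatible for every SNR exponent between $1/q$ and $1/2$.

**Corollary 1.** Fix $\tau\in(1/q,1/2)$ and $k>0$. Let $\kappa=\eta=\|\mu\|=1$, $\mathrm{SNR}=n^{-\tau}$, $m=\lceil\log^2n\rceil$ and $d=n^5$, so that $K=n^{1-2\tau}$. Choose $\sigma_0$ so that $M=\sqrt K$. For DP-GD take $\alpha=K^{-1/2}$ and any $\sigma_b\in[n^{-k},n^k]$. Then $T_0=n^{O(1)}$. For large $n$, with probability at least $1-1/n$, simultaneously for all $t\in[T_0,e^{\sqrt K}]$,
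$$\mathcal R(W^{(t)}_{\rm GD})\ge\frac12-O\Big(\frac{\log n}n\Big),\qquad\mathcal R(W^{(t)}_{\text{DP-GD}})=O\Big(\frac{\log^3n}{\sqrt K}\Big).$$
The whole DP-GD trajectory up to time $e^{\sqrt K}$ is $4/\sqrt K$-zCDP.

*Proof.* Take $\delta=n^{-2}$. We may choose $L=O(\log n)$, and $M/\omega\le K$, so both conditions hold. Apply Theorem 1, Theorem 4(1), and (4.2) on $O(\sqrt K)$ dyadic intervals. ∎

**Overview of proof technique.** We compare $W^{(t)}$ with the random walk obtained by deleting all gradients. Each example contributes a weight to the gradient at each step. The *average* cumulative weight builds the signal, while an example's *own* cumulative weight, divided by $K$, builds its memorization. The average is $\tilde O(1+\nu_t)$, because a larger signal would switch all gradients off.

Now take an example that the signal and the random walk alone would misclassify. Either it has been memorized, or it has contributed a large weight throughout the recent past. Both cases need a large cumulative weight, so such examples are rare. The walk is independent of the data, so this transfers to test points through a class of VC dimension two. A Gaussian translation turns the remaining margin errors into constant factors.

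## 5 Conclusion and Future Work

In this model, the advantage of DP-GD over GD persists without early stopping, and its long-run test error is of order $1/(\bar\alpha n\,\mathrm{SNR}^2)$ up to logarithmic factors. Closing the logarithmic gap remains open, as does the optimal dependence of Theorem 4(2) on $n$ and the SNR. As in Shi et al., the comparison is with GD from a small initialization. We do not claim that DP-GD beats every tuning of GD.

# Appendix

## A Preliminary Lemmas

This section applies under either condition, with $L=L_0$ for GD.

Each elementary probability estimate below fails with probability at most $e^{-10L}$. No high-probability statement uses more than $Cmn^2L^5$ of them, so its total failure probability is at most $\delta$. We write "w.h.p." for such estimates and assume them once proved.

A property holds for *typical* $\xi$ if, given the training run, a fresh $\xi$ violates it with probability at most $C/n$. By Markov's inequality, a property with overall failure probability at most $e^{-11L}$ holds w.h.p. for typical $\xi$.

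Gaussian tail bounds give, w.h.p., for all $i\ne k$ and all $W$,
$$\frac12\le\frac{\|\xi_i\|^2}{\sigma_p^2d}\le2,\qquad|\langle\xi_i,\xi_k\rangle|\le C\sigma_p^2\sqrt{dL},\qquad\|\nabla f(W,x_i)\|\le\sigma_p\sqrt{6d/m}.\tag{A.1}$$
The last bound follows from the first, $\sigma'\le1$ and $\mathrm{SNR}\le1$. All three also hold with a typical $\xi$ in place of $\xi_i$.

Define the weight of example $i$ at step $s$ by
$$c_i^{(s)}=\min\big\{|\ell'(y_if(W^{(s)},x_i))|,\ B_s/\|\nabla f(W^{(s)},x_i)\|\big\}\le\min\{1,e^{-y_if(W^{(s)},x_i)}\}.$$
Then (3.1) reads $W^{(s+1)}=W^{(s)}+\eta G_s-\eta b_s$, where $G_s=\frac1n\sum_ic_i^{(s)}y_i\nabla f(W^{(s)},x_i)$.

The walk $V^{(s)}=W^{(0)}-\eta\sum_{k<s}b_k$ is independent of the data. Put
$$S_y(W)=yg(W,y\mu),\qquad\beta_{j,r}(s)=\langle v^{(s)}_{j,r},j\mu\rangle,\qquad\gamma_{j,r}(s)=\langle w^{(s)}_{j,r}-v^{(s)}_{j,r},j\mu\rangle.$$
The margin equals $S_y(W)+yg(W,\xi)$. For a starting time $t_0$, let $D=W^{(t_0)}-V^{(t_0)}$ and define the cumulative weights
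$$P_i(s)=A\sum_{t_0\le k<s}c_i^{(k)},\qquad P^y(s)=\frac1n\sum_{i:y_i=y}P_i(s),\qquad P=P^{+1}+P^{-1}.$$

**Lemma A.1.** We have $\gamma_{j,r}(0)=0$ and
$$\gamma_{j,r}(s+1)-\gamma_{j,r}(s)=\frac An\sum_ic_i^{(s)}\sigma'\big(jy_i(\beta_{j,r}(s)+\gamma_{j,r}(s))\big)\ge0.\tag{A.2}$$
For $s\ge t_0$, define
$$\theta_{j,r,i}(s)=\frac{A\|\xi_i\|^2}{K\sigma_p^2d}\sum_{t_0\le k<s}c_i^{(k)}\sigma'(\langle w_{j,r}^{(k)},\xi_i\rangle)\in[0,2P_i(s)/K].$$
Then
$$\big|\langle w^{(s)}_{j,r}-v^{(s)}_{j,r}-D_{j,r},\xi_i\rangle-jy_i\theta_{j,r,i}(s)\big|\le Cn\sqrt{L/d}\;P(s)/K.\tag{A.3}$$
The same bound holds for typical $\xi$, with $\theta$ replaced by zero.

*Proof.* The $(j,r)$ block of $y_i\nabla f(W,x_i)$ is
$$\frac jm\big[\sigma'(\langle w_{j,r},y_i\mu\rangle)\mu+y_i\sigma'(\langle w_{j,r},\xi_i\rangle)\xi_i\big].$$
Sum the updates and take inner products. Use $\mu\perp\xi_i$, the identity $\eta\sigma_p^2d/(nm)=A/K$, and (A.1) for the cross terms. ∎

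**Lemma A.2.** Let $V$ have independent $N(0,\bar\sigma^2)$ entries. Suppose it is independent of the data and of a subspace $H$ with $\dim H\ge d/2$. Put $\bar\omega=\bar\sigma\sigma_p\sqrt d$. W.h.p.:

1. Some $u\in H$ has $\langle v_{j,r},u\rangle=j$ for all $j,r$, and $\|u\|\le C\sigma_p\sqrt m/\bar\omega$.
2. For each $j$, at least $cm$ indices $r$ have $\langle v_{j,r},\xi\rangle\ge2\bar\omega$. This holds for each $\xi=\xi_i$ and for typical $\xi$.

*Proof.* The least singular value of $V$ restricted to $H$ is w.h.p. at least $\bar\sigma(\sqrt{d/2}-\sqrt{2m}-C\sqrt L)\ge\bar\sigma\sqrt d/2$. The minimum-norm solution gives part 1. Given $\xi$ with $\|\xi\|^2\ge\sigma_p^2d/2$, the events in part 2 are independent and have probability bounded below. Hoeffding's inequality and $m\ge C_0L$ finish the proof. ∎

Whenever $\langle w_{j,r},u\rangle=j$ for all $j,r$,
$$\frac{d}{d\lambda}g(W,\xi+\lambda u)=\frac1m\sum_{j,r}\sigma'(\langle w_{j,r},\xi\rangle+j\lambda)\ge0.\tag{A.4}$$

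We also use the following *barrier argument*. Suppose a sequence starts at zero, grows by at most $a$ per step, and grows by at most $1/t$ per step while above a level $x\ge0$. Then it stays at most $x+a+1$ for $t$ steps.

## B Noise Memorization of GD

*Proof of Theorem 1.* Take $t_0=0$. Then $D=0$ and $V^{(s)}=W^{(0)}$. Put $Q_i=P_i/K$, which grows by at most $A/K\le1$ per step.

**Cumulative weights.** We show by induction that $Q_i(t)\le C_1M$ for all $i$ and all $t\le e^M$. Assume this at all times $s<t$. At those times the right side of (A.3) is at most $\omega/2$, by the condition on $d$.

Consider one of the $cm$ indices $r$ with $\langle w^{(0)}_{y_i,r},\xi_i\rangle\ge2\omega$. The number $z_s=\omega+\theta_{y_i,r,i}(s)$ is at most $\langle w^{(s)}_{y_i,r},\xi_i\rangle$, so
$$z_{s+1}\ge z_s+\tfrac12\sigma'(z_s)\big(Q_i(s+1)-Q_i(s)\big).$$
While $z_s$ passes from level $2^k\omega\le\kappa$ to $2^{k+1}\omega$, the value of $Q_i$ grows by at most $2M2^{-k(q-2)}+1$. These amounts sum to at most $4M+\log_2(2\kappa/\omega)\le6M$. Above $\kappa$ we have $\sigma'=1$. Hence $\sigma(z_s)\ge\frac12(Q_i(s)-6M)_+$.

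By (A.2) and (A.3), the filters with $j=-y_i$ lower the margin by at most
$$\frac1m\sum_r\Big(|\langle w^{(0)}_{-y_i,r},\mu\rangle|+|\langle w^{(0)}_{-y_i,r},\xi_i\rangle|+\frac\omega2\Big),$$
which is w.h.p. at most $C\omega\le C$. Therefore
$$y_if(W^{(s)},x_i)\ge c(Q_i(s)-6M)_+-C.\tag{B.1}$$
Since $M\ge1$, for large $C_1$ this is at least $M$ whenever $Q_i(s)\ge(C_1-2)M$. In that case $c_i^{(s)}\le e^{-M}\le1/t$. The barrier argument closes the induction.

By (B.1), all training margins are at least $-C$, where $\ell\le C|\ell'|$. Without clipping, the average training loss is thus at most $CP(T)/(AT)\le CKM/(AT)$.

**Signal.** W.h.p. $|\beta_{j,r}|\le\bar\beta:=C\sqrt L\,\mathrm{SNR}\,\omega$ for all $j,r$. Condition 1 gives $n(\bar\beta/\omega)^q\le(C/C_0)^q$. If $\gamma_{j,r}\le\bar\beta$ before time $t$, then (A.2) yields
$$\gamma_{j,r}(t)\le C_1KM(2\bar\beta/\kappa)^{q-1}\le Cn(\bar\beta/\omega)^q\,\bar\beta\le\bar\beta.$$
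By induction, $|S_y(W^{(t)})|\le\bar S:=\kappa^{1-q}(2\bar\beta)^q$ for all $t\le e^M$.

**Test error.** Apply Lemma A.2 to $W^{(0)}$ with $H=\{\mu,\xi_1,\dots,\xi_n\}^\perp$. All updates are orthogonal to $u$, so (A.4) holds for every $W^{(t)}$.

For typical $\xi$, at least $cm$ filters have $\langle w_{j,r}^{(t)},\xi\rangle\ge3\omega/2$. So the derivative in (A.4) is at least $c\sigma'(\omega)$ for $|\lambda|\le\omega/2$. Set
$$\lambda_0=\frac{2\bar S}{c\sigma'(\omega)}=C\omega(\bar\beta/\omega)^q<\omega/2.$$
On any line parallel to $u$, the typical points with $|g|\le\bar S$ then have $\lambda$-coordinates in an interval of length $2\lambda_0$. Given the line, this coordinate is Gaussian with standard deviation $\sigma_p/\|u\|\ge c\omega/\sqrt m$. Hence
$$\mathbb P_\xi\big(|g(W^{(t)},\xi)|\le\bar S\big)\le C\sqrt m(\bar\beta/\omega)^q+C/n\le2\sqrt m/n.$$
When $|g(W^{(t)},\xi)|>\bar S$, one of the two equally likely labels has negative margin. ∎

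## C Signal Learning of DP-GD

Assume Condition 2. Fix a final time $t\ge2T_1$, and write
$$\nu=\nu_t,\qquad h=1+\nu/\sqrt L.$$
The definition of $T_1$ gives $\kappa\le\sqrt m\,\nu$ and $\sigma_0^2\le\eta^2\sigma_b^2T_1$.

Let $N=e^{15L}$. Take $t_0=\lfloor t/N\rfloor$ if this is at least $T_1$, and $t_0=0$ otherwise. Put $t_1=\max\{t_0,T_1\}$. Then $t/(2N)\le t_1\le t/2$ and $P(t_1)\le AT_1$. In particular, $O(L)$ dyadic intervals cover $[t_1,t]$, however large $t$ is.

Statements about the final block
$$I=[a,t],\qquad a=t-\lceil t/L^2\rceil,$$
also assume $t\ge L^2$, so that $a\ge t/2$. Lemmas C.1–C.5 hold for any clipping thresholds.

### C.1 Properties of the random walk

**Lemma C.1.** W.h.p.:

1. For $u\in\{\pm\mu,\xi_1,\dots,\xi_n\}$ and for typical $u=\xi$,
$$\max_{t_1\le s\le t}|g(V^{(s)},u)|\le C\sqrt L\,\nu,\qquad\max_{s\in I}|g(V^{(s)},u)-g(V^{(t)},u)|\le C\nu/\sqrt L.$$
For $u=\pm\mu$, both bounds hold with an extra factor $\mathrm{SNR}$.
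2. For each $y$ and all $s,s'\in[t_1,t]$, at least $cm$ indices $r$ have both $\beta_{y,r}(s)\ge\kappa$ and $\beta_{y,r}(s')\ge\kappa$.
3. For each $i$, at least $cm$ indices $r$ have $\langle v^{(s)}_{y_i,r},\xi_i\rangle\ge2\sqrt m\,\nu$ for all $s\in I$.

*Proof.* (1) Fix $u$ with $\|u\|\le2\sigma_p\sqrt d$, and pair the filters $(1,r)$ and $(-1,r)$. Then $g(V^{(s)},u)-g(V^{(s')},u)$ is an average of $m$ independent symmetric variables. Since $\sigma$ is 1-Lipschitz, its sub-Gaussian norm is at most $C\nu_1\sqrt{|s-s'|}$. Likewise $g(V^{(t)},u)$ has sub-Gaussian norm at most $C\nu$.

By Dudley's inequality (Vershynin, 2018, Theorem 8.1.6), the oscillation over an interval of length $l$ exceeds $C\nu_1\sqrt l(1+x)$ with probability at most $2e^{-x^2}$. Take $x=C\sqrt L$. All these bounds scale linearly with $\|u\|$.

(2) Let $k\ge T_1$ and $\lambda=\eta\sigma_b\|\mu\|\sqrt k\ge\kappa$. With probability bounded below, $\beta_{y,r}(k)\ge3\lambda$. Independently, by Kolmogorov's inequality, the walk moves by at most $2\lambda$ during $[k,2k]$ with probability at least $3/4$. So $\{\min_{[k,2k]}\beta_{y,r}\ge\kappa\}$ has probability at least $c$.

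These events are increasing in the initial value and the independent increments. By Harris's inequality, any two of them occur together with probability at least $c^2$. Apply Hoeffding's inequality over $r$, and a union bound over $O(L^2)$ pairs of dyadic intervals.

(3) Condition on $\xi_i$ and use the same argument on one interval. ∎

**Lemma C.2.** W.h.p., for each $y$ and all $x\in\mathbb R$,
$$\mathbb P_\xi\big(yg(V^{(t)},\xi)\le x+\nu/\sqrt L\big)\le C\,\mathbb P_\xi\big(yg(V^{(t)},\xi)\le x\big)+C/n.$$

*Proof.* Apply Lemma A.2 to $V^{(t)}$ with $H=\mu^\perp$. Here $\bar\omega\ge\sqrt m\,\nu\ge\kappa$. For typical $\xi$ and $|\lambda|\le\bar\omega$, the derivative in (A.4) is therefore at least $c$.

Set $\lambda=\nu/(c\sqrt L)\le\bar\omega$ and $z=y\lambda u$, so that $\|z\|\le C\sigma_p/\sqrt L$. Let $F$ consist of the typical points in the event on the left. Then $F-z$ lies in the event on the right, and
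$$\mathbb P(\xi\in F-z)=\mathbb E\Big[1_F(\xi)\exp\Big(\frac{\langle\xi,z\rangle-\|z\|^2/2}{\sigma_p^2}\Big)\Big].$$
The exponent is at least $-C$ outside a set of probability $e^{-L}\le1/n$. So this expectation is at least $e^{-C}(\mathbb P(F)-1/n)$. ∎

For a uniform label, $\mathbb P(yg(V^{(t)},\xi)\le0)\ge1/2$. A bounded number of applications of Lemma C.2 thus gives the following, for any constant $C'$ independent of $C_0$:
$$\text{if } yf(W,x)\le yg(V^{(t)},\xi)+C'\nu/\sqrt L\ \text{ for both } y \text{ and typical }\xi,\text{ then }\mathcal R(W)\ge c.\tag{C.1}$$

### C.2 Learning of the signal and the noise

In Sections C.2 and C.3, assume also that $AT_1\le1+\nu$. The first lemma shows that the distant past is negligible.

**Lemma C.3.** W.h.p. $2\sigma_p\sqrt d\,\|D\|\le\nu/n$.

*Proof.* We may assume $t_0\ge T_1$, since otherwise $D=0$. Condition on data satisfying (A.1), and let $\Pi$ project each filter onto the span of $\mu,\xi_1,\dots,\xi_n$.

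Since $0\le z\sigma'(z)-\sigma(z)\le\kappa$, we have $y_i\langle\nabla f(W,x_i),W\rangle\le y_if(W,x_i)+2\kappa$. Also $c_i^{(s)}y_if(W^{(s)},x_i)\le1$. Hence $\langle G_s,W^{(s)}\rangle\le1+2\kappa$. Expanding the squared norm at each step gives
$$\mathbb E\|\Pi W^{(t_0)}\|^2\le t_0\big[2\eta(1+2\kappa)+6\eta^2\sigma_p^2d/m+4m(n+1)\eta^2\sigma_b^2\big].$$
The same bound holds for $\Pi V^{(t_0)}$, and $D=\Pi D$. As $\eta\sigma_p^2d/m\le nA$,
$$\sigma_p^2d\,\mathbb E\|D\|^2\le Cmt_0\big[nA(1+\kappa)+n^2A^2+mn\nu_1^2\big]\le Ce^{2L}\nu^2/N.$$
By Markov's inequality, the failure probability is at most $Cn^2e^{2L}/N\le e^{-10L}$. ∎

Put $\chi=(P(t)+\nu)/K$. Lemmas A.1 and C.3 give, for $s\in[t_0,t]$,
$$\gamma_{j,r}(s)\le P(s)+\nu/n,\qquad\big|\langle w^{(s)}_{j,r}-v^{(s)}_{j,r},\xi_i\rangle-jy_i\theta_{j,r,i}(s)\big|\le\chi.\tag{C.2}$$
Since $\sigma$ is nondecreasing and 1-Lipschitz,
$$-2\chi\le y_ig(W^{(s)},\xi_i)-y_ig(V^{(s)},\xi_i)\le2\chi+4P_i(s)/K.\tag{C.3}$$
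Similarly, for typical $\xi$,
$$|g(W^{(s)},\xi)-g(V^{(s)},\xi)|\le2\chi.\tag{C.4}$$

For the signal, we have the identity
$$X_y(s):=S_y(W^{(s)})-S_y(V^{(s)})=\frac1m\sum_{j,r}\int_0^{\gamma_{j,r}(s)}\sigma'\big(jy(\beta_{j,r}(s)+z)\big)\,dz.\tag{C.5}$$
In particular, $0\le X_y(s)\le2\max_{j,r}\gamma_{j,r}(s)$. Keep only $j=y$ in (C.5), and only the examples of class $y$ in (A.2). For $s\in[t_1,t]$, Lemma C.1(2) then gives
$$\begin{aligned}X_y(s)&\ge\sum_{t_1\le k<s}\big(P^y(k+1)-P^y(k)\big)\frac1m\sum_r\sigma'(\beta_{y,r}(s))\,\sigma'(\beta_{y,r}(k))\\&\ge c\big(P^y(s)-P^y(t_1)\big).\end{aligned}\tag{C.6}$$

**Lemma C.4.** We have $P(t)\le CLh$, $\max_{j,r}\gamma_{j,r}(t)\le CLh$ and $\chi\le h$.

*Proof.* By (C.3), (C.6) and Lemma C.1(1), every training margin in class $y$ at a time $s\in[t_1,t]$ is at least
$$c(P^y(s)-AT_1)-C\sqrt L\,\nu-2\chi.$$
When this exceeds $\log(1+At)$, the increment of $P^y$ is at most $1/t$. The increment is always at most $A$, and $P^y\le AT_1$ up to time $t_1$. The barrier argument, summed over $y$, gives
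$$P(t)\le C\big(1+AT_1+\sqrt L\,\nu+\log(1+At)+\chi\big).$$
Now $At=(A/\nu_1^2)\nu^2$, so $\log(1+At)\le L+\nu$. The term $CP(t)/K$ in $C\chi$ is absorbed on the left. Thus $P(t)\le C(L+\sqrt L\,\nu)=CLh$. The other claims follow from (C.2) and $K\ge C_0L$. ∎

**Lemma C.5.** W.h.p., $S_y(W^{(s)})\le S_y(W^{(s')})+Ch$ for each $y$ and all $s\le s'$ in $I$.

*Proof.* By Lemma C.1(1), it suffices to treat $X_y$. Let $\bar\gamma=CLh$ be the bound of Lemma C.4. Define $\Delta_{j,r}=\max_{s\in I}|\beta_{j,r}(s)-\beta_{j,r}(a)|$ and
$$Y_{j,r}=\int_0^{\bar\gamma}\Big|\sigma'\big(jy(\beta_{j,r}(a)+z+\Delta_{j,r})\big)-\sigma'\big(jy(\beta_{j,r}(a)+z-\Delta_{j,r})\big)\Big|\,dz.$$
Both $\sigma'$ and $\gamma_{j,r}$ are nondecreasing, so (C.5) gives $X_y(s)-X_y(s')\le\frac1m\sum_{j,r}Y_{j,r}$. The $Y_{j,r}$ depend only on the walk and are independent.

The identity $\int_{\mathbb R}[\sigma'(x+\Delta)-\sigma'(x-\Delta)]\,dx=2\Delta$ shows that $Y_{j,r}\le2\Delta_{j,r}$. The variable $\beta_{j,r}(a)$ is independent of $\Delta_{j,r}$ and has density at most $1/(2\eta\sigma_b\|\mu\|\sqrt a)$. The same identity therefore gives
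$$\mathbb E[Y_{j,r}\mid\Delta_{j,r}]\le\frac{\bar\gamma\,\Delta_{j,r}}{\eta\sigma_b\|\mu\|\sqrt a}.$$
By Lévy's maximal inequality, $\Delta_{j,r}$ has sub-Gaussian norm at most $C\eta\sigma_b\|\mu\|\sqrt t/L\le C\sqrt m\,\nu/L$. Hence $\mathbb EY_{j,r}\le C\bar\gamma/L$, and w.h.p.
$$\frac1m\sum_{j,r}Y_{j,r}\le C\bar\gamma/L+C\nu/\sqrt L\le Ch.\qquad∎$$

### C.3 Generalization error analysis

For $s\in I$, define the margin without memorization,
$$\Psi_s(y,\xi)=S_y(W^{(s)})+yg(V^{(t)},\xi).$$
Let $p_s(x)$ and $\hat p_s(x)$ be the population and empirical probabilities of $\{\Psi_s\le x\}$. By (C.3), (C.4), Lemma C.1(1) and Lemma C.4,
$$-Ch\le y_if(W^{(s)},x_i)-\Psi_s(y_i,\xi_i)\le Ch+4P_i(t)/K,\tag{C.7}$$
$$p_s(-Ch)-C/n\le\mathcal R(W^{(s)})\le p_s(Ch)+C/n.\tag{C.8}$$

Given $V^{(t)}$, the examples are still i.i.d. Every set $\{\Psi_s\le x\}$ has the form $\{(y,\xi):yg(V^{(t)},\xi)\le x_y\}$ with $x_{+1},x_{-1}\in\mathbb R$. These sets form a fixed class of VC dimension at most two.

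The relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) state that, w.h.p. and uniformly over such a class, $p-\hat p\le C\sqrt{pL/n}$ and $\hat p-p\le C\sqrt{\hat pL/n}$. Thus, for all $s\in I$ and all $x$,
$$p_s(x)\le2\hat p_s(x)+CL/n,\qquad\hat p_s(x)\le2p_s(x)+CL/n.\tag{C.9}$$

*Proof of Theorem 2.* If $t<L^3T_1$, the right side of (4.1) is at least one, because $1+\nu_t\ge AT_1$. So assume $t\ge L^3T_1$.

The interval $[t,2t]$ is covered by the second halves of $O(L^2)$ blocks with final times in $[t,2t]$. Over these final times, the right side of (4.1) changes by at most a constant factor. It therefore suffices to bound $\mathcal R(W^{(s')})$ for all $s'$ in the second half of $I$.

Let $C_2$ be large, and consider an example $i$ with
$$\Psi_{s'}(y_i,\xi_i)\le x_*:=C_2-C_2\nu/\sqrt L.$$
Suppose $P_i(t)\le Kh$. By (C.7) and Lemma C.5, its margin is at most $x_*+C_2h=2C_2$ throughout $[a,s']$. So $|\ell'|\ge c$ there. By (A.1) and (3.2), for $a\le s<s'$,
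$$Ac_i^{(s)}\ge\min\Big\{cA,\ \frac{A\alpha n\sigma_b\sqrt m}{\sigma_p\sqrt{6dt}}\Big\}\ge\frac ct\min\{At,\alpha K\nu\}.$$
There are at least $t/(2L^2)$ such steps. Every example counted by $\hat p_{s'}(x_*)$ therefore has
$$P_i(t)>Kh\qquad\text{or}\qquad P_i(t)\ge cL^{-2}\min\{At,\alpha K\nu\}.$$
The average of the $P_i(t)$ is at most $CLh$. Hence
$$\hat p_{s'}(x_*)\le\frac{CL}K+\frac{CL^3h}{\min\{At,\alpha K\nu\}}.$$
Finally, use (C.8), then $\lceil2C_2\rceil$ applications of Lemma C.2 for each label, and then (C.9):
$$\mathcal R(W^{(s')})\le p_{s'}(C_2h)+\frac Cn\le Cp_{s'}(x_*)+\frac Cn\le C\hat p_{s'}(x_*)+\frac{CL}n.$$
Since $K\le n$ and $h\le1+\nu$, this proves (4.1). For $t\ge T_0$ we have $\nu_t\ge\max\{1,AT_1\}$ and $At\ge K\nu_t$, which gives (4.2). ∎

*Proof of Theorem 3.* We first bound the growth of the signal over one block. Take its final time $t$ so large that $t\ge L^3T_1$ and
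$$\nu/\sqrt L\ge1+AT_1+\log(1+At).$$
Then $h\le2\nu/\sqrt L$.

Call example $i$ *exposed* if $\Psi_a(y_i,\xi_i)\le C_3h$, for a large constant $C_3$. By (C.9), Lemma C.2 and (C.8), the fraction of exposed examples is at most $C(\mathcal R(W^{(a)})+L/n)$. By Lemma C.5 and (C.7), any other example has margin at least $h\ge\log(1+At)$ throughout $I$. It thus has $P_i(t)-P_i(a)\le1$.

Now let $i$ be any example. Since $\chi$ and $\kappa$ are at most $\sqrt m\,\nu$, the $cm$ filters of Lemma C.1(3) satisfy both $\langle v^{(s)}_{y_i,r},\xi_i\rangle\ge\kappa$ and $\langle w^{(s)}_{y_i,r},\xi_i\rangle\ge\kappa$ throughout $I$. This has two consequences.

- For these filters, $\theta_{y_i,r,i}(s)\ge(P_i(s)-P_i(a))/(2K)$. By (C.2), $X_y\ge0$ and Lemma C.1(1), the margin is at least $c(P_i(s)-P_i(a))/K-C\sqrt L\,\nu$. The barrier argument gives $P_i(t)-P_i(a)\le CK\sqrt L\,\nu$.
- We have $\|\nabla f(W^{(s)},x_i)\|\ge c\sigma_p\sqrt{d/m}$, so $Ac_i^{(s)}\le C\alpha K\nu/t$. Hence $P_i(t)-P_i(a)\le C\alpha K\nu$.

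Averaging over the examples in (A.2) gives
$$\gamma_{j,r}(t)-\gamma_{j,r}(a)\le1+C\bar\alpha K\sqrt L\,\nu_t\big(\mathcal R(W^{(a)})+L/n\big).\tag{C.10}$$

Next take $t$ large enough that (C.10) applies to every final time in $[t/(2L^3),t]$. Apply it to consecutive blocks going backwards from $t$. Stop at the first endpoint $t'\le t/L^3$, which satisfies $t'\ge t/(2L^3)$.

There are $O(L^2\log L)$ blocks. Their values of $\nu$ sum to at most $\nu_t\sum_{k\ge0}(1-L^{-2})^{k/2}\le2L^2\nu_t$. Lemma C.4 with final time $t'$ gives $\gamma_{j,r}(t')\le C\sqrt L\,\nu_{t'}\le C\nu_t/L$. Writing $\bar{\mathcal R}$ for the maximum in the theorem, we obtain
$$\gamma_{j,r}(t)\le C\nu_t/L+CL^3+C\bar\alpha KL^{5/2}\nu_t\big(\bar{\mathcal R}+L/n\big).$$

Suppose $\bar{\mathcal R}<1/(L^3\bar\alpha K)$. Since $KL^4\le n$ and $t$ is large, $\gamma_{j,r}(t)\le C\nu_t/\sqrt L$ for all $j,r$. Also $\mathrm{SNR}\le L^{-2}$, so Lemma C.1(1) gives $|S_y(V^{(t)})|\le C\nu_t/\sqrt L$. By (C.4) and (C.5), $W^{(t)}$ satisfies the hypothesis of (C.1). Hence $\bar{\mathcal R}\ge c$. ∎

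### C.4 Privacy guarantee and early stopping

We use three facts from Bun and Steinke (2016).

- Adding $N(0,\sigma_b^2I)$ to a function of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma_b^2)$-zCDP.
- The parameters add under adaptive composition.
- A $\rho$-zCDP algorithm is $k^2\rho$-zCDP for groups of $k$ examples. In particular, its output laws on any two datasets of size $n$ have KL divergence at most $n^2\rho$.

*Proof of Theorem 4.* (1) Step $s$ has sensitivity at most $2B_s/n$. The total cost is
$$\sum_{s<T}\frac{2B_s^2}{n^2\sigma_b^2}\le2\alpha^2(1+\log T).$$

(2) Fix $t\in[T',T]$ and suppose $\|W^{(t)}-V^{(t)}\|\le\eta\sigma_b\sqrt{t/L}$. By (A.1), the two networks differ by at most $\sqrt6\,\nu_t/\sqrt L$ on typical inputs. Also $|S_y(V^{(t)})|\le C\nu_t/\sqrt L$ by Lemma C.1(1). So (C.1), which uses only Section C.1, bounds $\mathcal R(W^{(t)})$ below by a constant.

The estimates used here fail with total probability less than $1/4$. If the constant $c$ in the theorem is small, the accuracy assumption therefore forces
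$$\mathbb E\Big\|\sum_{s<t}G_s\Big\|^2=\eta^{-2}\,\mathbb E\|W^{(t)}-V^{(t)}\|^2\ge\frac{\sigma_b^2t}{4L}.$$

On a dataset whose inputs are all zero, every gradient vanishes. By the chain rule, the KL divergence of the actual trajectory from the trajectory on that dataset, averaged over the sample, is $\sum_{s<T}\mathbb E\|G_s\|^2/(2\sigma_b^2)$. Group privacy and Hardy's inequality give
$$n^2\rho\ge\frac1{2\sigma_b^2}\sum_{s<T}\mathbb E\|G_s\|^2\ge\frac1{8\sigma_b^2}\sum_{t=1}^T\mathbb E\Big\|\frac1t\sum_{s<t}G_s\Big\|^2\ge\frac{\log(T/T')}{32L}.\qquad∎$$

*Proof of Proposition 1.* The privacy cost is
$$\frac{12t\sigma_p^2d}{mn^2\sigma_b^2}=\frac{12(At)^2}{(K\nu)^2}\le\frac{12}{(K\nu)^2}.$$
By (A.1), w.h.p. no gradient is clipped.

Since $AT_1\le1$, Section C.2 applies. We have $P_i(t)\le At\le1$ and $\chi\le2/K$. By (C.2), (C.3), (C.5) and Lemma C.1(1), all training margins on $[t_1,t]$ are at most $C$. So $c_i^{(s)}\ge c$ there.

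W.h.p. each class has at least $n/4$ examples. As $A(t-t_1)\ge1/4$, (C.6) gives $X_y(t)\ge c'$ for both labels, with a constant $c'>0$. A typical test margin is therefore at least $c'-C\sqrt L\,\nu-4/K$. This is positive when $\sqrt L\,\nu$ is at most a sufficiently small constant. ∎
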